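\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\tC{\tilde{\mathcal C}}
\newcommand\cR{\mathcal R}
\newcommand\cZ{\mathcal Z}
\newcommand\Fwo{F^*_{wo}}
\newcommand\hF{\hat F^*_{wo}}
\newcommand\hM{\hat M}
\newcommand\bigO{\mathcal O}

\begin{document}
\title{Sharp Robustness Bounds for Comparing Clusterings\\ with Overlaps and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\Fwo$ score of DeWolfe, Pra\l{}at, and Th\'eberge compares clusterings that may have overlaps and outliers.
Their main theorem bounds the effect of moving one object into or out of one cluster, but the bound can be trivial even when the reference clustering is a partition.
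In this note, we determine the largest possible effect of $k$ moves, up to absolute constants, for every reference on $n$ objects and every $k\le n$.
For one move it lies between $\kappa/(2n)$ and $(\kappa+3)/(2n)$, where $\kappa$ is the ratio of the largest to the average number of reference clusters containing a non-outlier, and the constant $3$ is optimal.
We also give an optimal bound for arbitrary changes to a clustering without overlaps, and deduce that $1-\Fwo$ is a metric on such clusterings.
When each object may lie in $\Delta$ clusters, the best constant in the relaxed triangle inequality is exactly $\Delta^2$.
\end{abstract}

\section{Introduction}
A clustering algorithm is often evaluated by scoring its output against a reference clustering.
To interpret a difference between two scores, one needs to know whether a few misplaced objects could account for it.
DeWolfe, Pra\l{}at, and Th\'eberge~\cite{dpt} introduced the score $\Fwo$ for clusterings with overlaps and outliers, and proved an upper bound on the effect of a single move.
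That bound grows with the number of reference clusters matched with the altered cluster, which can equal the number of objects even if nothing overlaps.

In this note, we prove upper and lower bounds that match, up to absolute constants, for each individual reference and any number of moves up to the number of objects (Theorem~\ref{thm:robust}).
The upper bound has optimal constants, and its single-move form implies the theorem of~\cite{dpt} on every instance.
We then allow arbitrary changes, such as merging or splitting clusters, and bound their effect using the score itself, again with optimal constants (Theorem~\ref{thm:global}).
Both results come from one refinement of the triangle inequality for the Jaccard distance.

\section{Related Work}\label{sec:related}
The closest result is Theorem~3 of~\cite{dpt}, and we know of no later improvement.
Suppose that there are $n$ objects, and that a non-outlier of the reference lies in $\eta$ reference clusters on average.
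The theorem states that adding an object $x$ to a cluster $S$ changes the score by
\begin{equation}\label{eq:old}
 \bigO\left(\frac1n\max\left\{1,\frac{\gamma}{\eta}\right\}\right),
\end{equation}
where $\gamma$ counts the reference clusters that contain $x$ or are matched with $S$.
If $x$ starts a new cluster, only those containing $x$ are counted.
As in the proof in~\cite{dpt}, we treat a removal as an addition read backwards.
The authors also remark, without proof, that limiting the number of reference clusters per object gives $\bigO(1/n)$.
We prove this, and find the exact condition under which that rate holds.
The separate treatment of the two matching directions and the outliers is taken from their proof, and our Lemma~\ref{lem:forward} sharpens their Lemma~4 and case analysis.
The new argument concerns the direction in which the reference clusters choose their matches.

Size-weighted best-match scores have a longer history.
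Larsen and Aone~\cite{la} used one based on the $F_1$ score, and for partitions each direction of $\Fwo$ is the \textit{segmentation covering} of Arbel\'aez et al.~\cite{covering}.
Known metrics on partitions include the set-matching distance of van Dongen~\cite{vd}, which uses raw intersection sizes, and the variation of information~\cite{vi}.
On the other hand, G\"osgens et al.~\cite{gtp} show that the FMeasure and BCubed indices do not give metrics.
Proposition~2 of~\cite{dpt} shows that $1-\Fwo$ is not a metric either, by an example with overlapping clusters.

Finally, the Jaccard distance between sets is well known to be a metric; see Kosub~\cite{kosub} for proofs and history.
Van Staden~\cite{pointwise} lifts it to partitions by averaging, over the objects, the distance between the two clusters containing each object.
There the triangle inequality holds object by object.
That argument does not apply to $\Fwo$, where many clusters can choose the same match.

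\section{The Measure}
Let $X$ be a set of $n\ge1$ objects.
A \textit{clustering} $\cC$ is a set of non-empty subsets of $X$, and it is \textit{disjoint} if no two of them intersect.
The \textit{degree} $d_\cC(x)$ is the number of clusters containing $x$, and the objects of degree zero form the set $O_\cC$ of \textit{outliers}.
We write
\[
 \|\cC\|=\sum_{C\in\cC}|C|,\qquad
 \eta_\cC=\frac{\|\cC\|}{|X\setminus O_\cC|},\qquad
 \Delta_\cC=\max_{x\in X}d_\cC(x),\qquad
 \kappa_\cC=\frac{\Delta_\cC}{\eta_\cC},
\]
and set the last three quantities to $1$ for the empty clustering.
Both $\eta_\cC$ and $\kappa_\cC$ lie in $[1,\Delta_\cC]$.

The $F^*$ score~\cite{fstar}, or Jaccard index, of two sets is $F^*(S,T)=|S\cap T|/|S\cup T|$, taken to be $0$ if either set is empty.
Let $F^*(S,\cR)=\max_{R\in\cR}F^*(S,R)$, which is $0$ if $\cR$ is empty.
We say that $S$ is \textit{matched} with a cluster attaining the maximum, breaking ties arbitrarily.
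With $W(\cC,\cR)=\sum_{C\in\cC}|C|F^*(C,\cR)$, the scores of~\cite{dpt} are
\begin{gather*}
 \hF(\cC,\cR)=\frac1n\left(|O_\cC|F^*(O_\cC,O_\cR)+\frac{W(\cC,\cR)}{\eta_\cC}\right),\\
 \Fwo(\cC,\cR)=\tfrac12\hF(\cC,\cR)+\tfrac12\hF(\cR,\cC).
\end{gather*}
Their complements are denoted by $\hM=1-\hF$ and $M=1-\Fwo$.
When the reference $\cR$ is fixed, we use the decomposition
\begin{equation}\label{eq:split}
 2n\Fwo(\cC,\cR)=G(\cC)+H(\cC)+L(\cC),
\end{equation}
where
\[
 G(\cC)=\frac{W(\cC,\cR)}{\eta_\cC},\qquad
 H(\cC)=\frac{W(\cR,\cC)}{\eta_\cR},\qquad
 L(\cC)=(|O_\cC|+|O_\cR|)F^*(O_\cC,O_\cR).
\]

An \textit{insertion} replaces a cluster $S\in\cC$ by a set $S\cup\{x\}\notin\cC$.
We also allow $S=\emptyset$, which creates the cluster $\{x\}$.
A \textit{move} is an insertion or the reverse of one.
The quantity we study is
\[
 \omega_\cR(k)=\max\left\{\big|\Fwo(\cC,\cR)-\Fwo(\tC,\cR)\big| : \cC\text{ and }\tC\text{ are at most $k$ moves apart}\right\}.
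\]

\begin{remark}
Our upper bounds and their proofs also apply to an insertion that makes two clusters equal, provided both copies are kept.
Discarding a copy deletes a whole cluster, and can change the score by a constant (see Section~\ref{sec:optimal}).
\end{remark}

\section{Properties}
We begin with the parameter of the reference that governs robustness.
Define
\[
 \Phi_\cR(k)=\max_{\|\cZ\|\le k}H(\cZ)=\max_{\|\cZ\|\le k}\frac1{\eta_\cR}\sum_{R\in\cR}|R|F^*(R,\cZ).
\]
It records how much of $\cR$ can be matched by a clustering with only $k$ memberships, and it can be estimated from the degrees.

\begin{prop}\label{prop:phi}
Let $\cR$ be a non-empty clustering whose smallest cluster has size $r$.
For $1\le k\le n$, let $D_k$ be the sum of its $k$ largest degrees. Then
\[
 \frac{r}{r+k-1}\cdot\frac{D_k}{\eta_\cR}\le\Phi_\cR(k)\le\frac{D_k}{\eta_\cR}\le k\kappa_\cR.
\]
In particular, $\Phi_\cR(1)=\kappa_\cR$.
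\end{prop}
\begin{proof}
If $\|\cZ\|\le k$, the union $U$ of its clusters has at most $k$ objects, and $|R|F^*(R,\cZ)\le|R\cap U|$.
Summing over $R\in\cR$ gives at most $D_k\le k\Delta_\cR$.
For the lower bound, let $Z$ consist of $k$ objects of largest degree and take $\cZ=\{Z\}$.
If $R$ meets $Z$, then $|R\cup Z|\le|R|+k-1$, so $|R|F^*(R,Z)\ge|R\cap Z|\,r/(r+k-1)$.
Now sum over $R$.
\end{proof}

Our main result is the following.

\begin{thm}\label{thm:robust}
Let $\cR$ be any non-empty clustering of $n$ objects.
\begin{enumerate}
\item For every $1\le k\le n$,
\[
 \max\left\{\frac{\Phi_\cR(k)}{2n},\ \frac{k}{130n}\right\}\le\omega_\cR(k)\le\frac{\Phi_\cR(k)+3k}{2n}.
\]
Hence $\omega_\cR(k)=\Theta\big((\Phi_\cR(k)+k)/n\big)$ with absolute constants, and
\[
 \frac{\kappa_\cR}{2n}\le\omega_\cR(1)\le\frac{\kappa_\cR+3}{2n}.
\]
\item Let $\tC$ be obtained from a clustering $\cC$ by inserting $x$ into $S$.
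Let $\lambda=\sum_R|R\cap S|/(|S|+1)$, where the sum is over the $R\in\cR$ matched with $S$ in $\cC$. Then
\[
 -\frac1{2n}\left(3+\frac{\lambda}{\eta_\cR}\right)\le\Fwo(\tC,\cR)-\Fwo(\cC,\cR)\le\frac1{2n}\left(3+\frac{d_\cR(x)}{\eta_\cR}\right).
\]
\end{enumerate}
\end{thm}

We prove the theorem in Appendix~\ref{app:robust}, and show in Section~\ref{sec:optimal} that the upper bound in part~1 is asymptotically attained.
Both $\lambda$ and $d_\cR(x)$ are at most $\min\{\gamma,\Delta_\cR\}$, and $\lambda=0$ when $S=\emptyset$, so part~2 implies both cases of~\eqref{eq:old}.
By part~1, single moves have effect $\bigO(1/n)$ for a family of references \emph{if and only if} $\kappa_\cR$ is bounded on that family.
Thus heavy overlap is harmless as long as it is evenly spread.
For example, if all non-outliers of $\cR$ have the same degree, then $k$ moves change the score by at most $2k/n$.

Next, we drop the restriction to moves, and measure the size of a change by $M$ itself.

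\begin{thm}\label{thm:global}
The following hold for clusterings of $X$, all of which may have outliers.
\begin{enumerate}
\item If $\cC$ and $\tC$ are disjoint clusterings and $\cR$ is arbitrary, then
\[
 \big|\Fwo(\cC,\cR)-\Fwo(\tC,\cR)\big|\le\frac{2\kappa_\cR+1}{3}\,M(\cC,\tC).
\]
\item For arbitrary $\cA$, $\cB$, and $\cC$,
\[
 M(\cA,\cC)\le\eta_\cB\max\{\kappa_\cA,\kappa_\cC\}\,\big(M(\cA,\cB)+M(\cB,\cC)\big).
\]
In particular, the factor is at most $\Delta^2$ if all degrees are at most $\Delta$, and $1-\Fwo$ is a metric on disjoint clusterings.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:global}.
Neither $(2\kappa_\cR+1)/3$ nor $\Delta^2$ can be improved, as we show in Section~\ref{sec:optimal}.
Both theorems rest on the next lemma.
It assigns the cost of replacing a set $S$ by a set $T$ to the objects of $S$, in a way that works for all sets $R$ at once.

\begin{lem}\label{lem:local}
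Let $S,T\subseteq X$ with $S\ne\emptyset$.
Let $\mu_{S,T}$ be the measure on $X$ with mass $1$ on each object of $S\setminus T$, mass $|T\setminus S|/|S\cup T|$ on each object of $S\cap T$, and no other mass.
Then $\mu_{S,T}(X)=|S|(1-F^*(S,T))$, and for every $R\subseteq X$,
\[
 F^*(R,S)-F^*(R,T)\le\frac{\mu_{S,T}(R)}{|R\cup S|}.
\]
In particular, $|R|\big(F^*(R,S)-F^*(R,T)\big)\le\mu_{S,T}(R)$.
\end{lem}
\begin{proof}
Let $t=|T\setminus S|$, so that $|S\cup T|=|S|+t$. The total mass is
\[
 |S|-|S\cap T|\left(1-\frac{t}{|S|+t}\right)=|S|-|S|F^*(S,T).
\]
Let $a=|R\cap(S\setminus T)|$, $b=|R\cap S\cap T|$, and $u=|R\cup S|$.
Since $|R\cap T|\ge b$, $|R\cup T|\le u+t$, and $u\ge|S|$, we have
\[
 F^*(R,S)-F^*(R,T)\le\frac{a+b}{u}-\frac{b}{u+t}
 =\frac1u\left(a+\frac{bt}{u+t}\right)
 \le\frac1u\left(a+\frac{bt}{|S|+t}\right)=\frac{\mu_{S,T}(R)}{u}.
\]
The last claim follows from $|R|\le u$.
\end{proof}

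\begin{remark}
Using $\mu_{S,T}(R)\le\mu_{S,T}(X)$ and $|R\cup S|\ge|S|$ recovers the usual triangle inequality for the Jaccard distance.
The advantage of the lemma is that it can be summed over many sets $R$, at a cost that depends on their overlap and not on their number.
\end{remark}

\section{Examples}

\subsection{Three References}
First, let $\cR$ be the partition into singletons, and insert $x$ into the only cluster of $\cC=\{X\setminus\{x\}\}$.
Here $\gamma=n$, so~\eqref{eq:old} gives the trivial bound $\bigO(1)$.
Theorem~\ref{thm:robust} gives $2/n$.

Second, let $\cR$ consist of all pairs containing a fixed object.
Then $\kappa_\cR=n/2$, so some single move changes the score by at least $1/4$, although the average degree is below $2$.

Third, suppose that $\cR$ has no outliers and has power-law degrees, with the $j$-th largest of order $(n/j)^\alpha$ for a fixed $0<\alpha<1$.
Then $\omega_\cR(1)=\Theta(n^{\alpha-1})$, so the estimate $\omega_\cR(k)\le k\,\omega_\cR(1)$ is trivial once $k$ is of order $n^{1-\alpha}$.
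Proposition~\ref{prop:phi} and Theorem~\ref{thm:robust} give $\omega_\cR(k)=\bigO((k/n)^{1-\alpha})$.
Thus any $o(n)$ moves change the score by $o(1)$.

\subsection{Optimality of the Constants}\label{sec:optimal}
Fix an integer $\Delta\ge2$.
For a set $P$ with more than $\Delta$ objects, choose distinct $p_1,\dots,p_\Delta\in P$, and call the sets $P\setminus\{p_i\}$ the \textit{near-copies} of $P$.
They are distinct and their union is $P$.
Below, $N\to\infty$, and the cluster $Q$ is omitted if it is empty.

\textbf{The bound for $k$ moves.}
Fix $c\ge0$, and partition $X$ into $P,Q,O$ with $|P|=|O|=N$ and $|Q|=\lceil cN\rceil$.
Let $\cR$ consist of $Q$ and the near-copies of $P$.
Then $\kappa_\cR\to\Delta(1+c)/(\Delta+c)$, and every real $\kappa\ge1$ arises as such a limit.
Take $K\subseteq P\setminus\{p_1,\dots,p_\Delta\}$ of size $1\le k=o(N)$, and pass from $\{P\setminus K,Q\}$ to $\{P,Q\}$ by $k$ insertions.
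The terms $G$, $H$, and $L$ increase by
\[
 2k-\frac{k(k+1)}{N},\qquad \kappa_\cR\,\frac{k(N-1)}{N},\qquad\text{and}\qquad\frac{kN}{N+k},
\]
respectively.
The score therefore increases by $(\kappa_\cR+3-o(1))k/(2n)$.
Since $\Phi_\cR(k)\le k\kappa_\cR$, the upper bound in part~1 of Theorem~\ref{thm:robust} is attained up to a factor $1-o(1)$.

\textbf{The factor $(2\kappa_\cR+1)/3$.}
Partition $X$ into $P,K,Q$ of sizes $N$, $k$, and $\lceil cN\rceil$, where $k\to\infty$ and $k=o(N)$.
Let $\cC=\{P,K,Q\}$ and $\tC=\{P\cup K,Q\}$, and let $\cR$ consist of $Q$ and the near-copies of $P$ and of $K$.
The limit of $\kappa_\cR$ is the same as before.
We have $2nM(\cC,\cR)\le2+2\Delta$, while
\begin{align*}
 2nM(\cC,\tC)&=k+\frac{2Nk}{N+k}\sim3k,\\
 2nM(\tC,\cR)&=k+1+\kappa_\cR\frac{(N-1)(k+1)+(k-1)(N+1)}{N+k}\sim(2\kappa_\cR+1)k.
\end{align*}
So part~1 of Theorem~\ref{thm:global} is asymptotically an equality for every limiting value of $\kappa_\cR$.

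\textbf{The factor $\Delta^2$.}
Let $X$ be the disjoint union of an $N\times N$ grid and a set $Q$ of size $cN^2$, for a positive integer $c$.
Let $\cA$ consist of $Q$ and the near-copies of every row, and let $\cC$ consist of $Q$ and the near-copies of every column.
Let $\cB$ consist of the rows, the columns, and the near-copies of $Q$.
All degrees lie between $1$ and $\Delta$, and
\[
 M(\cA,\cC)\to\frac{\Delta}{\Delta+c},\qquad M(\cA,\cB),\ M(\cB,\cC)\to\frac1{2(2+\Delta c)}.
\]
Hence $M(\cA,\cC)/(M(\cA,\cB)+M(\cB,\cC))$ tends to $\Delta(2+\Delta c)/(\Delta+c)$, which approaches $\Delta^2$ as $c\to\infty$.
For $\Delta=1$, equality holds with $\cB=\cA$.

\textbf{The need for disjointness.}
Split $X$ into equal halves $Y$ and $Z$, and let $x\in Y$.
The clusterings $\{Y,Y\setminus\{x\},Z\}$ and $\{Y,Z\}$ have $M=\bigO(1/n)$, but their scores against $\{Y\}$ tend to $7/12$ and $1/2$.
So part~1 of Theorem~\ref{thm:global} fails for overlapping $\cC$ with any constant factor.
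This example also explains why a move may not discard a repeated cluster.

\section{Conclusion}
We determined the worst-case effect of $k\le n$ moves on $\Fwo$, up to absolute constants, for every reference clustering.
For a single move it is governed by $\kappa_\cR$, which can be read from the reference before any algorithm is run.
We also found the exact factor by which the triangle inequality can fail under bounded overlap.
For algorithms that produce outliers but no overlaps, $1-\Fwo$ is a true distance.

\appendix
\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}
Throughout this section, $\cR$ is a fixed non-empty clustering, and $G$, $H$, and $L$ are as in~\eqref{eq:split}.
We omit the subscript from $\omega_\cR$ and $\Phi_\cR$.
The first two lemmas give the upper bound, and the next two give the lower bounds.

\begin{lem}\label{lem:forward}
A move changes $G+L$ by at most $3$ in absolute value.
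Moreover, inserting an object $x\notin O_\cR$ does not decrease $L$.
\end{lem}
\begin{proof}
It suffices to consider the insertion of $x$ into $S$ in a clustering $\cC$.
Fix $R\in\cR$, and let $s=|S|$, $i=|S\cap R|$, and $u=|S\cup R|$.
If $x\in R$, then $u\ge s+1$, and $|S|F^*(S,R)$ increases by $(s+i+1)/u\in[0,2]$.
If $x\notin R$, it increases by
\[
 \frac{(s+1)i}{u+1}-\frac{si}{u}=\frac{i(u-s)}{u(u+1)}\in[0,1].
\]
Taking the maximum over $R$, we see that $W(\cC,\cR)$ increases by some $\delta\in[0,2]$.

Let $A=\|\cC\|$ and $m=|X\setminus O_\cC|\le A$.
Let $f=W(\cC,\cR)/A\in[0,1]$, with $f=0$ if $A=0$.
Then $G(\cC)=mf$, and the insertion replaces $f$ by $f+(\delta-f)/(A+1)$.
Also, with $p=|O_\cC\cap O_\cR|$ and $q=|O_\cC\cup O_\cR|$, we have $L(\cC)=p+p^2/q$, read as $0$ if $p=0$.

\textbf{Case 1}: $x\notin O_\cC$.
Both $m$ and $L$ are unchanged, and $G$ changes by $m(\delta-f)/(A+1)\in[-1,2]$.

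\textbf{Case 2}: $x\in O_\cC$.
Now $m$ increases by one.
With $\theta=(m+1)/(A+1)\in(0,1]$, the change in $G$ is $(1-\theta)f+\theta\delta\in[0,2]$.
If $x\in O_\cR$, then $p$ drops by one and $q$ is unchanged, so $L$ changes by $-1-(2p-1)/q\in[-3,0]$.
If $x\notin O_\cR$, then $p$ is unchanged and $q$ becomes $q-1\ge p$, so $L$ changes by $p^2/(q(q-1))\in[0,1]$, again read as $0$ if $p=0$.

In each case the total change lies in $[-3,3]$, and $L$ decreases only if $x\in O_\cR$.
\end{proof}

\begin{lem}\label{lem:reverse}
If $\cC$ and $\tC$ are at most $k$ moves apart, then $|H(\cC)-H(\tC)|\le\Phi(k)$.
\end{lem}
\begin{proof}
By symmetry it is enough to bound $H(\cC)-H(\tC)$, and we may assume that $\cC$ is non-empty.
Follow each cluster $S\in\cC$ through the moves, and let $T_S$ be the set it becomes, with $T_S=\emptyset$ if it is destroyed at some step.
Each move alters one cluster by one object, so $\sum_{S\in\cC}|S\triangle T_S|\le k$.

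For each $S\in\cC$, let $Z_S$ be the union of $S\setminus T_S$ and a uniformly random subset of $S\cap T_S$ of size $\min\{|T_S\setminus S|,|S\cap T_S|\}$.
Then $Z_S\subseteq S$ and $|Z_S|\le|S\triangle T_S|$.
An object of $S\cap T_S$ lies in $Z_S$ with probability
\[
 \min\left\{1,\frac{|T_S\setminus S|}{|S\cap T_S|}\right\}\ge\frac{|T_S\setminus S|}{|S\cup T_S|},
\]
so $\mathbb E|R\cap Z_S|\ge\mu_{S,T_S}(R)$ for every $R$.
Let $\cZ$ be the set of non-empty sets $Z_S$.
For every outcome, $\|\cZ\|\le k$.

Suppose that $R\in\cR$ is matched with $S$ in $\cC$.
By Lemma~\ref{lem:local} and the inclusion $Z_S\subseteq S$,
\begin{align*}
 F^*(R,\cC)-F^*(R,\tC)&\le F^*(R,S)-F^*(R,T_S)\\
 &\le\frac{\mathbb E|R\cap Z_S|}{|R\cup S|}\le\mathbb E F^*(R,Z_S)\le\mathbb E F^*(R,\cZ).
\end{align*}
Multiplying by $|R|/\eta_\cR$ and summing gives $H(\cC)-H(\tC)\le\mathbb E H(\cZ)\le\Phi(k)$.
\end{proof}

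\begin{lem}\label{lem:lower}
For every $k\ge1$, we have $\omega(k)\ge\Phi(k)/(2n)$.
\end{lem}
\begin{proof}
Let $\cZ$ attain $\Phi(k)$.
Removing the objects of $O_\cR$ from its clusters, and then discarding empty and repeated sets, does not decrease $F^*(R,\cZ)$ for any $R\in\cR$.
So we may assume that its clusters avoid $O_\cR$.
Build $\cZ$ from the empty clustering one cluster at a time, largest first.
A partly built cluster is smaller than all completed ones, so this is a valid sequence of at most $k$ insertions.
The term $H$ goes from $0$ to $\Phi(k)$, the term $G$ starts at $0$ and stays non-negative, and $L$ does not decrease by Lemma~\ref{lem:forward}.
\end{proof}

\begin{lem}\label{lem:linear}
We have $\omega(4n)\ge1/26$.
\end{lem}
\begin{proof}
Let $U=X\setminus O_\cR$ and $m=|U|\ge1$. We show that
\begin{equation}\label{eq:two}
 \omega(4n)\ge\frac{n-m}{2n}\qquad\text{and}\qquad\omega(4n)\ge\frac{m}{24n}.
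\end{equation}
The first bound proves the lemma if $m\le12n/13$, and the second proves it otherwise.

For the first bound, we may assume $m<n$.
Start from $\cR$, which has score $1$, and create the cluster $O_\cR$ in $n-m$ moves.
The result $\tC$ has $\hF(\cR,\tC)=m/n$, so the score falls by at least $(n-m)/(2n)$.

For the second bound, split $U$ into $Y_1$ and $Y_2$ with sizes differing by at most one, and define the clusterings
\[
 \cC_j=\{R\cap Y_j : R\in\cR,\ |R\cap Y_j|\ge|R|/2\},\qquad j=1,2.
\]

\textbf{Case 1}: $\|\cC_1\|\le2m$ and $\|\cC_2\|\le2m$.
Every $R\in\cR$ has $F^*(R,\cC_1\cup\cC_2)\ge1/2$.
Hence $\Phi(4n)\ge\|\cR\|/(2\eta_\cR)=m/2$, and Lemma~\ref{lem:lower} gives $\omega(4n)\ge m/(4n)$.

\textbf{Case 2}: without loss of generality, $A=\|\cC_1\|>2m$.
This forces $m\ge2$.
Let $V=U\cap O_{\cC_1}$ and $h=|V|$.
Since $V\supseteq Y_2$, we have $h\ge\lfloor m/2\rfloor\ge m/3$.
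Every $C\in\cC_1$ has $F^*(C,\cR)\ge1/2$, so $W(\cC_1,\cR)=fA$ for some $f\ge1/2$.
Starting from $\cC_1$, create the cluster $V$ in $h$ moves.
All old clusters remain, so $H$ does not decrease, and neither does $L$ by Lemma~\ref{lem:forward}.
The term $G$ increases by at least
\[
 \frac{mfA}{A+h}-(m-h)f=fh\left(1-\frac{m}{A+h}\right)\ge\frac h4\ge\frac m{12}.
\]
Dividing by $2n$ completes the proof of~\eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
\textbf{Part 1}:
The upper bound follows from~\eqref{eq:split}, Lemma~\ref{lem:reverse}, and at most $k$ applications of Lemma~\ref{lem:forward}.
The first lower bound is Lemma~\ref{lem:lower}.
For the second, cut a sequence of at most $4n$ moves into blocks of length at most $k$.
Since $k\le n$, Lemma~\ref{lem:linear} gives
\[
 \frac1{26}\le\omega(4n)\le\left\lceil\frac{4n}{k}\right\rceil\omega(k)\le\frac{5n}{k}\,\omega(k).
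\]
The statement for $k=1$ follows from Proposition~\ref{prop:phi}.

\textbf{Part 2}:
By Lemma~\ref{lem:forward}, it is enough to show that
\[
 -\lambda\le W(\cR,\tC)-W(\cR,\cC)\le d_\cR(x).
\]
Let $T=S\cup\{x\}$ and $R\in\cR$.
The difference $F^*(R,T)-F^*(R,S)$ is at most $0$ if $x\notin R$, and equals $1/|R\cup S|\le1/|R|$ if $x\in R$.
This gives the upper bound.
The best-match value of $R$ can decrease only if $S\ne\emptyset$ and $R$ is matched with $S$.
In that case, Lemma~\ref{lem:local} shows that $|R|F^*(R,\cC)$ decreases by at most $\mu_{S,T}(R)=|R\cap S|/(|S|+1)$.
Summing over these $R$ gives the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}
We need two facts about the one-sided distance, which can be written as
\begin{equation}\label{eq:hM}
 n\hM(\cB,\cC)=|O_\cB|\big(1-F^*(O_\cB,O_\cC)\big)+\frac1{\eta_\cB}\sum_{S\in\cB}|S|\big(1-F^*(S,\cC)\big).
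\end{equation}

\begin{lem}\label{lem:directed}
For all clusterings $\cA$, $\cB$, and $\cC$,
\[
 \hM(\cA,\cC)\le\hM(\cA,\cB)+\kappa_\cA\eta_\cB\,\hM(\cB,\cC).
\]
\end{lem}
\begin{proof}
For $S\in\cB$, let $T_S$ be its match in $\cC$, with $T_S=\emptyset$ if $\cC$ is empty, and let $\mu=\sum_{S\in\cB}\mu_{S,T_S}$.
If $R\in\cA$ is matched with $S\in\cB$, then Lemma~\ref{lem:local} gives
\[
 |R|\big(F^*(R,\cB)-F^*(R,\cC)\big)\le|R|\big(F^*(R,S)-F^*(R,T_S)\big)\le\mu(R).
\]
If $\cB$ is empty, the left side is at most $0=\mu(R)$.
Each object lies in at most $\Delta_\cA$ clusters of $\cA$, so
\[
 \frac{W(\cA,\cB)-W(\cA,\cC)}{\eta_\cA}\le\kappa_\cA\,\mu(X)=\kappa_\cA\sum_{S\in\cB}|S|\big(1-F^*(S,\cC)\big).
\]
For the outliers, we have
\[
 |O_\cA|\big(F^*(O_\cA,O_\cB)-F^*(O_\cA,O_\cC)\big)\le|O_\cB|\big(1-F^*(O_\cB,O_\cC)\big).
\]
This is immediate if $O_\cB=\emptyset$, and follows from Lemma~\ref{lem:local} otherwise.
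The left sides of the last two inequalities sum to $n(\hM(\cA,\cC)-\hM(\cA,\cB))$.
By~\eqref{eq:hM} and $\kappa_\cA\eta_\cB\ge1$, the right sides sum to at most $\kappa_\cA\eta_\cB\,n\hM(\cB,\cC)$.
\end{proof}

\begin{lem}\label{lem:asym}
If $\cA$ and $\cB$ are disjoint clusterings, then $\hF(\cB,\cA)^2\le\hF(\cA,\cB)$.
Consequently, $\hM(\cA,\cB)\le2\hM(\cB,\cA)$.
\end{lem}
\begin{proof}
For $S\in\cA$, let $b_S=\sum_T|T|$ and $w_S=\sum_T|T|F^*(T,S)$, where both sums are over the $T\in\cB$ matched with $S$.
Since $\cB$ is disjoint, $w_S\le\sum_T|T\cap S|\le|S|$.
Also $w_S\le b_SF^*(S,\cB)$, and multiplying these bounds gives
\[
 w_S^2\le b_S\cdot|S|F^*(S,\cB).
\]
Likewise $w_0=|O_\cB|F^*(O_\cA,O_\cB)$ is at most $|O_\cA|$, so $w_0^2\le|O_\cB|\cdot|O_\cA|F^*(O_\cA,O_\cB)$.
As $\eta_\cA=\eta_\cB=1$, the Cauchy--Schwarz inequality gives
\[
 \big(n\hF(\cB,\cA)\big)^2=\Big(w_0+\sum_{S\in\cA}w_S\Big)^2\le\Big(|O_\cB|+\sum_{S\in\cA}b_S\Big)\,n\hF(\cA,\cB)\le n^2\hF(\cA,\cB).
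\]
The second claim follows from $1-(1-y)^2\le2y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\textbf{Part 1}:
Let $a=\hM(\cC,\tC)$ and $b=\hM(\tC,\cC)$.
Since $\eta_\cC=\kappa_{\tC}=1$, Lemma~\ref{lem:directed} gives
\[
 \hM(\tC,\cR)\le b+\hM(\cC,\cR)\qquad\text{and}\qquad\hM(\cR,\tC)\le\hM(\cR,\cC)+\kappa_\cR\,a.
\]
By Lemma~\ref{lem:asym}, $a\le\frac23(a+b)$. Therefore
\[
 \Fwo(\cC,\cR)-\Fwo(\tC,\cR)\le\frac{a+b}2+(\kappa_\cR-1)\frac a2\le\frac{2\kappa_\cR+1}{3}\cdot\frac{a+b}{2}.
\]
Since $(a+b)/2=M(\cC,\tC)$, exchanging $\cC$ and $\tC$ proves the claim.

\textbf{Part 2}:
Apply Lemma~\ref{lem:directed} to $(\cA,\cB,\cC)$ and to $(\cC,\cB,\cA)$, and average the two inequalities.
Each of the four coefficients on their right sides is at most $\eta_\cB\max\{\kappa_\cA,\kappa_\cC\}$, which gives the stated bound.
For disjoint clusterings this factor is $1$.
Finally, $M$ is symmetric, and by~\eqref{eq:hM} it vanishes exactly when the two clusterings have the same clusters.
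\end{proof}

\end{document}
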